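# A Short Proof that Piecewise Testable Languages are Linearly Separable

Claude

*Autonomous unpublished manuscript*

## Abstract

Represent a string over a finite alphabet by the indicator vector of its subsequences. A theorem of Kontorovich, Cortes and Mohri says that the languages cut out by finitely supported hyperplanes in this space are exactly the piecewise testable ones. We prove it directly from the definitions, by writing down a separator and checking one inequality. The formula gives a margin bound and a sharp bound on the length of the subsequences needed. The same argument settles a conjecture of Kontorovich and Zinkevich on more general embeddings.

**Keywords:** piecewise testable, linear separability, subsequence, shuffle ideal, kernel

## 1 Introduction

One way to learn a language $L\subseteq\mathcal A^*$ from labeled strings is to map the strings to vectors and look for a separating hyperplane. For this to succeed, the target language must be a halfspace under the chosen map. Kontorovich [6] proposed the map that records which subsequences a string contains. The main theorem of that report (Theorems 4.3 and 4.4 there) states that the finitely supported halfspaces of this map are precisely Simon's *piecewise testable* languages [11].

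The argument in [6] rests on Simon's characterization of the minimal automata of these languages, and the weights it constructs do not always separate (Remark 2.3). The simplest complete proof known to us is that of Kontorovich, Cortes and Mohri [7, 8]; see [2] for an exposition. It first shows that there are *decisive* subsequences, whose presence settles membership among the strings not yet classified. It then collects these in rounds to form a decision list. Higman's lemma [4] is used to show that each round is finite and that the process ends. Finally, the list is converted into a hyperplane. Short separability proofs are known for other embeddings, with a coordinate for each concept [9] or for each minterm in a finite set of tests [3], but they do not give a separator in the subsequence coordinates.

Here we define the separator in one step. Each short string is weighted by its own label, times an exponential in *the number of defining patterns of $L$ that it contains*. The verification uses no automata, decision lists, induction or well-quasi-ordering, and it appeals to no outside result.

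The ingredients are familiar. Geometrically growing weights are the usual means of letting one term decide the sign of a sum, and they appear in [6, 7]. Shrinking a string to one occurrence of each pattern is folklore; see [5] for finer results of this kind. Arranging a boolean combination in layers goes back to Hausdorff's difference chains, surveyed in [1]. Our contribution is the choice of exponent, which removes the need to construct a list and prove it finite.

Sect. 2 contains the proof, which is complete by the end of Sect. 2.2, followed by bounds on the separator. Sect. 3 carries the argument over to other embeddings. Sections 4 and 5 give a summary and some questions.

On notation: vectors are bold and their coordinates are not. We write $|u|$ for the length of a string $u$, $|T|$ for the size of a set $T$, and $\varepsilon$ for the empty string.

## 2 Piecewise Testable Languages

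### 2.1 Definitions

Let $\mathcal A$ be a finite alphabet. We write $u\sqsubseteq s$ if $u$ is a subsequence of $s$, that is, if $u$ can be obtained by deleting zero or more letters of $s$. This relation is transitive. The *shuffle ideal* of $u$ is $\mathrm{shuff}(u)=\{s\in\mathcal A^*:u\sqsubseteq s\}$, and the *piecewise testable* languages are the finite boolean combinations of shuffle ideals.

For a finite set of patterns $T\subset\mathcal A^*$, let

$$T(s)=\{t\in T: t\sqsubseteq s\}.$$

We say that $T$ *determines* $L$ if the membership of $s$ in $L$ depends only on $T(s)$. This is another way of saying that $L$ is a boolean combination of the ideals $\mathrm{shuff}(t)$, $t\in T$. So $L$ is piecewise testable iff some finite $T$ determines it.

The embedding $\boldsymbol\varphi$ has a coordinate for each $u\in\mathcal A^*$, with $\varphi_u(s)=1$ if $u\sqsubseteq s$ and $\varphi_u(s)=0$ otherwise. For a real vector $\mathbf w=(w_u)_{u\in\mathcal A^*}$, write

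$$\langle\mathbf w,\boldsymbol\varphi(s)\rangle=\sum_{u\sqsubseteq s}w_u,\qquad L(\mathbf w)=\{s\in\mathcal A^*:\langle\mathbf w,\boldsymbol\varphi(s)\rangle>0\},$$

where each distinct subsequence is counted once. A language is *linearly separable* if it equals $L(\mathbf w)$ for some $\mathbf w$ with finitely many nonzero coordinates.

### 2.2 Main result

**Theorem 2.1.** *The piecewise testable languages are exactly the linearly separable ones.*

*Proof.* If $\mathbf w$ has finite support $T$, then $\langle\mathbf w,\boldsymbol\varphi(s)\rangle=\sum_{t\in T(s)}w_t$, so $T$ determines $L(\mathbf w)$.

Conversely, suppose that a finite set $T$ determines $L$. Let $\ell=\sum_{t\in T}|t|$, and let $N$ be the number of strings of length at most $\ell$. Put $y(u)=1$ for $u\in L$ and $y(u)=-1$ for $u\notin L$, and define the finitely supported vector

$$w_u=\begin{cases}y(u)\,N^{|T(u)|}, & |u|\le\ell\\ 0, & \text{else.}\end{cases}\tag{1}$$

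Fix a string $s$ and let $m=|T(s)|$. The sum

$$y(s)\,\langle\mathbf w,\boldsymbol\varphi(s)\rangle=\sum_{u\sqsubseteq s,\ |u|\le\ell}y(s)\,y(u)\,N^{|T(u)|}\tag{2}$$

has at most $N$ terms, and in each of them $T(u)\subseteq T(s)$ by transitivity. Now observe:

(i) If $T(u)=T(s)$, then $y(u)=y(s)$ and the term equals $N^m$.

(ii) Otherwise $|T(u)|\le m-1$ and the term is at least $-N^{m-1}$.

(iii) Case (i) occurs. Indeed, mark in $s$ one occurrence of each $t\in T(s)$ and delete the unmarked letters. This leaves a string $u\sqsubseteq s$ with $|u|\le\ell$ and $T(u)=T(s)$.

Therefore

$$y(s)\,\langle\mathbf w,\boldsymbol\varphi(s)\rangle\ \ge\ N^m-(N-1)N^{m-1}\ >\ 0.\tag{3}$$

As $s$ was arbitrary, $L=L(\mathbf w)$. □

### 2.3 Examples

*Remark 2.2.* Let $\mathcal A=T=\{\mathsf a,\mathsf b\}$, and let $L$ consist of the strings in which exactly one of the two letters appears. This is the XOR example of [6]. Here $\ell=2$ and $N=7$, and (1) reads

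$$w_\varepsilon=-1,\qquad w_{\mathsf a}=w_{\mathsf b}=w_{\mathsf{aa}}=w_{\mathsf{bb}}=7,\qquad w_{\mathsf{ab}}=w_{\mathsf{ba}}=-49.$$

The empty string scores $-1$, a string in $L$ scores $6$ or $13$, and a string with both letters scores at most $-22$.

*Remark 2.3.* It matters that the exponent in (1) counts patterns and not letters. In [6], weights are placed on the strings whose run in the minimal automaton repeats no state. The sign is the label of the string and the magnitude depends on its length. Over two letters the magnitudes are $1,3,9$ for lengths $0,1,2$.

Take $L=\mathrm{shuff}(\mathsf a)\cup\overline{\mathrm{shuff}(\mathsf{bb})}$ over $\{\mathsf a,\mathsf b\}$. The weighted strings are $\varepsilon,\mathsf a,\mathsf b,\mathsf{ba},\mathsf{bb},\mathsf{bba}$, and only $\mathsf{bb}$ is outside $L$. The string $\mathsf{abb}\in L$ then scores $1+3+3-9<0$ and is misclassified.

### 2.4 Size of the separator

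Since the weights are explicit, their margin can be read off. We keep the notation of the proof of Theorem 2.1.

**Corollary 2.4.** *Suppose that $L$ is determined by $n$ patterns of total length $\ell$. Then $L=L(\mathbf w)$ for an integer vector $\mathbf w$, supported on strings of length at most $\ell$, such that*

$$\frac{y(s)\,\langle\mathbf w,\boldsymbol\varphi(s)\rangle}{\|\mathbf w\|_2}\ \ge\ N^{-n-1/2}\qquad\text{for all } s\in\mathcal A^*.$$

*Proof.* Take $\mathbf w$ from (1). The numerator is a positive integer by (3). There are $N$ nonzero weights, each of absolute value at most $N^n$, so $\|\mathbf w\|_2\le N^{n+1/2}$. □

The length $\ell$ cannot be reduced in general. We show this by adapting Minsky and Papert's lower bound for parity [10].

**Theorem 2.5.** *Let $a_1,\dots,a_n$ be distinct letters, $n\ge1$, and let $k_1,\dots,k_n\ge1$ have sum $\ell$. Let $T=\{a_1^{k_1},\dots,a_n^{k_n}\}$ and $L=\{s:|T(s)|\text{ is odd}\}$. If $L=L(\mathbf w)$, then $w_u\ne0$ for some $u$ with $|u|\ge\ell$.*

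*Proof.* For $\mathbf x\in\{0,1\}^n$ let $s_{\mathbf x}=a_1^{k_1-1+x_1}\cdots a_n^{k_n-1+x_n}$. This string lies in $L$ iff $x_1+\dots+x_n$ is odd. Hence

$$\sum_{\mathbf x}(-1)^{x_1+\dots+x_n}\langle\mathbf w,\boldsymbol\varphi(s_{\mathbf x})\rangle<0,\tag{4}$$

because the odd terms are negative and the even terms are nonpositive. If $|u|<\ell$, then some $a_i$ occurs fewer than $k_i$ times in $u$. In that case $\varphi_u(s_{\mathbf x})$ does not depend on $x_i$, and $w_u$ cancels from (4). So some string of length at least $\ell$ has nonzero weight. □

## 3 Regular Locally Finite Covers

### 3.1 Preliminaries

Following [6], a *regular locally finite cover* (RLFC) is a family $\mathcal U$ of regular languages, including $\emptyset$, such that every string belongs to a finite, nonzero number of its members. It induces an embedding with $\varphi_U(s)=1$ if $s\in U$ and $\varphi_U(s)=0$ otherwise. Linear separability is defined as before.

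The cover has the *finite conjunction-disjunction property* if the intersection of any nonempty finite subfamily is a finite union of members of $\mathcal U$. Zinkevich observed that the shuffle ideals have this property. Kontorovich and Zinkevich conjectured [6, Sect. 6] that for every such cover, the linearly separable languages are those in the boolean algebra generated by $\mathcal U$.

### 3.2 Further characterization

The conjecture holds exactly when the property extends to the empty intersection $\mathcal A^*$.

**Theorem 3.1.** *Let $\mathcal U$ be an RLFC with the finite conjunction-disjunction property. The linearly separable languages form the boolean algebra generated by $\mathcal U$ iff $\mathcal A^*$ is a finite union of members of $\mathcal U$.*

*Proof.* The condition is necessary, since $\mathcal A^*$ belongs to the boolean algebra and $L(\mathbf w)$ is contained in the union of the sets $U$ with $w_U\neq0$.

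Now assume the condition. For finite $T\subseteq\mathcal U$, let $T(s)=\{U\in T:s\in U\}$. As before, a language lies in the boolean algebra iff some finite $T$ determines it, and $L(\mathbf w)$ is determined by the support of $\mathbf w$.

It remains to separate a language whose labels are $y(s)=g(T(s))$, where $T$ is finite and $g:2^T\to\{-1,1\}$. For each $I\subseteq T$, including $I=\emptyset$, choose a finite $\mathcal V_I\subseteq\mathcal U$ whose union is $\bigcap_{U\in I}U$. Put

$$N=\sum_{I\subseteq T}|\mathcal V_I|,\qquad w_V=\sum_{I:\ V\in\mathcal V_I}g(I)\,N^{|I|}.$$

Then $\mathbf w$ is finitely supported, and

$$y(s)\,\langle\mathbf w,\boldsymbol\varphi(s)\rangle=\sum_{(I,V):\ s\in V\in\mathcal V_I}g(T(s))\,g(I)\,N^{|I|}.$$

This sum has at most $N$ terms. We have $I\subseteq T(s)$ in all of them, and $I=T(s)$ in at least one because $\mathcal V_{T(s)}$ covers $s$. So (3) holds with $m=|T(s)|$. □

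*Remark 3.2.* The condition on $\mathcal A^*$ is not automatic. Over a nonempty alphabet it fails for the cover consisting of $\emptyset$ and all singletons, which does have the finite conjunction-disjunction property.

*Remark 3.3.* The application proposed in [6] is to the cover consisting of $\emptyset$ and the dot-depth one sets $\mathcal A^*u_1\mathcal A^*\cdots u_k\mathcal A^*$, with $k\ge0$ and $u_i\in\mathcal A^+$. Theorem 3.1 applies to it. The cover contains $\mathcal A^*$, so we need only check the conjunction-disjunction property.

Take finitely many such sets, whose factors $u_i$ have total length $\ell$, and a string $s$ in their intersection. Mark in $s$ one witnessing occurrence for each set, and let $v_1,\dots,v_r$ be the maximal runs of marked letters, in order. Then $\mathcal A^*v_1\mathcal A^*\cdots v_r\mathcal A^*$ contains $s$ and lies inside the intersection. Since $\sum_j|v_j|\le\ell$, only finitely many sets arise as $s$ varies.

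## 4 Conclusion

The linear separability of piecewise testable languages comes down to two facts. Passing to a subsequence cannot create a pattern, and some subsequence of bounded length loses none. Weights exponential in the number of patterns let the subsequences that lose none outvote all the others.

## 5 Future Work

Theorem 2.5 shows that the length bound in Corollary 2.4 is sharp, but we make no such claim for the margin. It would be useful to know the best margin in terms of $n$ and $\ell$, and to identify natural subfamilies for which it is inverse polynomial. A learning algorithm based on Remark 3.3 would also need an efficient way to evaluate the kernel of that cover, which we have not addressed.
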